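# Efficient column extensions for matrix normal data and their exponential cost in uniform projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A column extension averages a multivariate estimator over uniformly random projections of a sample of $p\times q$ matrices. We study how efficiently it can estimate the shape of the $p\times p$ covariance factor of a matrix normal distribution. Multiplying a scatter estimator by one particular power of its determinant makes its exact extension matrix affine equivariant. For the covariance matrix, the resulting estimator is asymptotically normal, and its truncated risk is asymptotically minimal among equivariant estimators. This holds for arbitrary covariance factors, provided that $(p+q/p)/n$ stays below a constant smaller than one. We then consider finitely many projections, letting first $n$ and then $q$ grow, with a $q\times q$ factor of bounded condition number. With subexponentially many projections, no regular estimator has an extension that improves on the ordinary covariance extension. Full efficiency sets in at $(\mathrm{GM}/\mathrm{HM})^{q/2}$ projections, up to subexponential factors, where GM and HM are the geometric and harmonic means of the eigenvalues of that factor.

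**KEYWORDS**
affine equivariance, efficiency, Kronecker covariance, matrix-valued data, random projections

## 1 | INTRODUCTION

### 1.1 | Main question about the projection extension

Suppose that $X_1,\dots,X_n$ are independent copies of a random $p\times q$ matrix, and that $S$ is an estimator for $p$-variate samples, called the *parent*. Write $P_n$ for the empirical measure of the matrices and $P_{n,u}$ for that of $X_1u,\dots,X_nu$. Virta et al. (2025) defined the column extension of $S$ and its empirical version as

$$S^*(P_n)=\mathcal E[S(P_{n,u})],\qquad S_J^*(P_n)=\frac1J\sum_{j=1}^JS(P_{n,u_j}).$$

Here $u,u_1,\dots,u_J$ are independent and uniform on the unit sphere of $\mathbb R^q$, and $\mathcal E$ averages over directions. They gave conditions for the consistency and limiting normality of both estimators. We ask how accurate such estimators can be when the parent is chosen as well as possible.

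We work with the matrix normal model

$$X_i=M+\Sigma_1^{1/2}Z_i\Sigma_2^{1/2},\tag{1}$$

where the $Z_i$ have independent standard normal entries and $\Sigma_1,\Sigma_2$ are positive definite. The target is the *shape* of $\Sigma_1$, that is, $\Sigma_1$ up to its unidentifiable scale. By Theorem 4 of Virta et al. (2025), the extension of the covariance matrix estimates the shape with efficiency

$$\mathrm{eff}_0=\frac{(\operatorname{tr}\Sigma_2)^2}{q\operatorname{tr}(\Sigma_2^2)}.\tag{2}$$

This can be arbitrarily close to $1/q$. Up to scale, the extension is the partial trace estimator of Linton and Tang (2019), whose inefficiency was analyzed by McCormack and Hoff (2023).

The loss may look unavoidable. Maximum likelihood (Dutilleul, 1999) and its three-step version (Werner et al., 2008) gain their efficiency by decorrelating the columns, whereas a parent never sees two projections at once. We show that the loss can be removed completely for $S^*$. For $S_J^*$ with a regular parent and a well-conditioned $\Sigma_2$, reducing it by a fixed amount takes exponentially many projections.

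### 1.2 | Proposed estimator

For an affine equivariant scatter estimator $V$, we take as the parent

$$S_V=\det(V)^{-a}\,V,\qquad a=\frac{q+2}{2p}.\tag{3}$$

The exponent makes $u\mapsto S_V(P_{n,u})$ homogeneous of degree $-q$. Under a linear change of variables, the spherical average of such a function changes only by a determinant. This fact is classical in integral geometry (Furstenberg & Tzkoni, 1971) and underlies the angular Gaussian distribution (Tyler, 1987). In our setting, it means that the scale of each projected sample supplies exactly the weight that decorrelation would have given to its direction.

The closest earlier construction we know is the rescaled partial trace of McCormack and Hoff (2023). It averages $\det(\mathrm{Cov})^{-1/p}\mathrm{Cov}$ over the $q$ coordinate directions. This removes the effect of unequal column variances, but not that of correlations; see Example 3.

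### 1.3 | A particular example scenario

Let the columns be time points with autoregressive correlations $(\Sigma_2)_{kl}=\phi^{|k-l|}$. Write GM and HM for the geometric and harmonic means of the eigenvalues of $\Sigma_2$. As $q\to\infty$,

$$\mathrm{eff}_0\to\frac{1-\phi^2}{1+\phi^2},\qquad \frac{\mathrm{GM}}{\mathrm{HM}}\to1+\phi^2 .$$

For $\phi=0.8$, the ordinary covariance extension thus has efficiency about $0.22$, while the exact extension of $S_{\mathrm{Cov}}$ has efficiency one. With polynomially many uniform projections, however, no regular parent has a limiting efficiency above that of the ordinary extension. The threshold for full efficiency is about $1.28^q$ projections.

### 1.4 | Contents and scope

Section 2 establishes the equivariance of the extension of (3). Section 3 computes efficiencies in fixed dimensions, locates the threshold for the number of projections, and treats the exact extension when $p$ and $q$ grow with $n$. Section 4 discusses limitations. Auxiliary formulas and proofs are in the appendices.

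In growing dimensions, the natural comparison is with maximum likelihood. For $p\le q$ and $n\ge C(q/p)\max\{\log q,\log^2p\}$, Franks et al. (2021) bound its relative operator norm error by $O(\sqrt{p/(nq)}\log p)$. He and Cheng (2026) reduce the sample size required in the companion tensor result to the optimal order. These results give rates with unspecified constants and, unlike ours, allow $n<p$. For the extension of (3), we obtain the exact risk constant, a normal limit, and the operator norm rate without the logarithm, even when $q$ is proportional to $np$.

## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Throughout, $p,q\ge2$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Let $\mathcal H$ be the space of traceless symmetric $p\times p$ matrices, which has dimension $d=(p-1)(p+2)/2$. The *shape error* of a nonzero positive semidefinite estimate $T$ of $\Sigma$ is

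$$\Delta(T,\Sigma)=\frac{p\,\Sigma^{-1/2}T\Sigma^{-1/2}}{\operatorname{tr}(\Sigma^{-1}T)}-I_p\in\mathcal H .$$

A *scatter estimator* $V$ is a measurable, positive semidefinite function of a $p$-variate sample that turns into $AVA^\top$ under every invertible map $y\mapsto Ay+b$.

**Definition 1.** An estimator $T$ is *matrix affine equivariant* if replacing each $X_i$ by $AX_iB+C$, with $A$ and $B$ invertible, turns $T$ into a positive multiple of $ATA^\top$.

For such an estimator, the distribution of $\Delta(T,\Sigma_1)$ under (1) does not depend on $M$, $\Sigma_1$ or $\Sigma_2$.

### 2.2 | Equivariant projection extension

**Theorem 1.** *Let $V$ be a scatter estimator. Suppose that $V(P_{n,u})$ is positive definite for almost all $u$, and that $S_V(P_{n,u})$ is integrable in $u$. If $P_n'$ is the empirical measure of the matrices $AX_iB+C$, with $A$ and $B$ invertible, then*

$$S_V^*(P_n')=|\det A|^{-2a}|\det B|^{-1}A\,S_V^*(P_n)A^\top .$$

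*For $V=\mathrm{Cov}$, the assumptions hold almost surely under (1) if $n>p+(q+2)/p$.*

The weighting in (3) preserves robustness of the shape. Indeed, for any parent with positive definite values and any sample,

$$\Delta(S_J^*(P_n),\Sigma_1)=\sum_{j=1}^J\hat w_j\,\Delta(S(P_{n,u_j}),\Sigma_1),\qquad \hat w_j\propto\operatorname{tr}\{\Sigma_1^{-1}S(P_{n,u_j})\},\tag{4}$$

with weights summing to one. The estimators $S_V$ and $V$ have the same shape error. Hence a common bound on the shape errors of $V$ at the projected samples, contaminated or not, also holds for the extension.

## 3 | ASYMPTOTIC RESULTS

### 3.1 | Efficiency in fixed dimensions

Let $Q_n$ be the empirical measure of $\mu+\Sigma^{1/2}z_i$, $i\le n$, where the $z_i$ are independent $\mathcal N_p(0,I_p)$ vectors. We call a parent with positive definite values *regular* if the following conditions hold for all $\mu$ and all positive definite $\Sigma$.

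**R1.** *Consistency for shape:* $S(Q_n)\to h(\mu,\Sigma)\Sigma$ in probability, for some $h(\mu,\Sigma)>0$.

**R2.** *Asymptotic linearity:* for a centered, square integrable function $\psi=\psi_{\mu,\Sigma}$,

$$\Delta(S(Q_n),\Sigma)=\frac1n\sum_{i=1}^n\psi(z_i)+o_P(n^{-1/2}).$$

**R3.** *Local unbiasedness:* $\mathrm E[\psi(z)\,z^\top Az]=2\{A-\operatorname{tr}(A)I_p/p\}$ for all symmetric $A$.

By Le Cam's third lemma, R3 says that the limiting distribution of the shape error is unchanged under $n^{-1/2}$-perturbations of $\Sigma$. A scatter estimator satisfying R1 and R2 at $\mathcal N_p(0,I_p)$ is therefore regular. Its $h$ and $\psi$ do not depend on $(\mu,\Sigma)$, and its $\psi$ is even. Every $\det(V)^{-s}V$ is then regular with the same $\psi$. The covariance matrix has $\psi_0(z)=zz^\top-\|z\|^2I_p/p$.

Given directions $u_1,\dots,u_J$, set

$$\tau_j=u_j^\top\Sigma_2u_j,\qquad v_j=\tau_j^{-1/2}\Sigma_2^{1/2}u_j,\qquad W=\sum_{j=1}^Jw_jv_jv_j^\top ,$$

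where the weights $w_j\propto\tau_j\,h(Mu_j,\tau_j\Sigma_1)$ sum to one.

**Theorem 2.** *Assume (1), with $p$ and $q$ fixed.*

*i. For a regular parent and fixed directions, $\sqrt n\,\Delta(S_J^*(P_n),\Sigma_1)$ has a centered normal limit. Let $\sigma_J^2$ be the expected squared norm of the limit, and define $\mathrm{eff}_J=2d/(q\sigma_J^2)$. Then*

$$\mathrm{eff}_J\le\frac1{q\|W\|^2}\le1,\tag{5}$$

*with equality on the left if $\psi=\psi_0$.*

*ii. Let $V$ be a regular scatter estimator, with multivariate efficiency $\mathrm{eff}_V=2d/\mathrm E\|\psi(z)\|^2$. For the parent $S_V$ and uniform directions, $\mathrm{eff}_J$ converges almost surely as $J\to\infty$. The limit $\mathrm{eff}_\infty$ does not depend on the parameters, and*

$$\frac1{\mathrm{eff}_\infty}\le1+\frac3{q+2}\Big(\frac1{\mathrm{eff}_V}-1\Big).$$

*iii. If $\Sigma_2$ is not proportional to $I_q$ and $s\ne a$, the corresponding limit for the parent $\det(V)^{-s}V$ is smaller than one.*

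The benchmark $2d/q$ is the total limiting variance of the maximum likelihood estimator of shape when $\Sigma_2$ is known.

**Example 1** (covariance matrix). For $S=\mathrm{Cov}$ we have $w_j\propto\tau_j$. Thus $W\to\Sigma_2/\operatorname{tr}\Sigma_2$ as $J\to\infty$, which recovers (2). For $S=S_{\mathrm{Cov}}$, part (ii) gives $\mathrm{eff}_\infty=1$.

**Example 2** (minimum covariance determinant). The MCD scatter estimator, the motivating parent of Virta et al. (2025), is regular by the expansion of Cator and Lopuhaä (2012). After the modification (3), it has $\mathrm{eff}_\infty=1-O(1/q)$ for fixed $p$, uniformly in $\Sigma_2$. It remains robust in the sense described after (4).

**Example 3** (rescaled partial trace). Take the coordinate directions and $S=\det(\mathrm{Cov})^{-1/p}\mathrm{Cov}$. Then $w_j=1/q$, and the efficiency is $q/\|C_2\|^2$, where $C_2$ is the correlation matrix of $\Sigma_2$. The preprint of McCormack and Hoff (2023, Theorem 2) states efficiency without restriction, but this formula shows that it requires a diagonal $\Sigma_2$.

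### 3.2 | The number of projections

We now regard $\mathrm{eff}_J$ as a function of $J$ independent uniform directions. The limit in $n$ has already been taken, and probabilities refer to the directions. Define

$$J_0=\Big(\frac{\mathrm{GM}}{\mathrm{HM}}\Big)^{q/2}=\det(\Sigma_2)^{1/2}\Big(\frac{\operatorname{tr}\Sigma_2^{-1}}q\Big)^{q/2}.$$

**Theorem 3.** *Assume (1), and fix $p$, $\kappa\ge1$ and $\varepsilon>0$. Let $q\to\infty$ and $J=J(q)$, and suppose that the condition number of $\Sigma_2$ is at most $\kappa$.*

*i. If $\log J=o(q)$, then $\mathrm{eff}_J\le\mathrm{eff}_0+o_P(1)$, uniformly over all regular parents.*

*ii. If $J\le J_0e^{-\varepsilon q}$, then with probability at least $1-e^{-\varepsilon q/2}$, every regular parent has*

$$\mathrm{eff}_J\le\big\{1+(1-e^{-\varepsilon})^2/\kappa^2\big\}^{-1}.$$

*iii. If $J\ge J_0e^{\varepsilon q}$ and $V$ is any fixed regular scatter estimator, then the parent $S_V$ has $\mathrm{eff}_J\to1$ in probability.*

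Parts (i) and (ii) allow the parent to be chosen with knowledge of $\Sigma_2$ and the directions. Part (iii) reaches the same threshold without such knowledge. Its proof truncates the weights, as in the analysis of importance sampling by Chatterjee and Diaconis (2018).

When the spectrum of $\Sigma_2$ decays, the loss is larger than a constant factor.

**Example 4** (decaying spectrum). Let $\Sigma_2$ have eigenvalues $i^{-2}$, $i=1,\dots,q$, and let $\delta\in(0,1)$. For all $q$ and $J$, with probability at least $1-\delta$, every regular parent has

$$\mathrm{eff}_J\le\frac{16\lceil10\log(J/\delta)\rceil}{q}.$$

An average of $J$ projections is thus worth at most $O(\log J)$ independent columns, although any $q$ linearly independent projections determine the data.

### 3.3 | Growing dimensions

We return to the exact extension. Put $m=n-1$, $N=mp$ and

$$r=\frac{2dp}{q(N-q)}=\frac{2d}{mq}\cdot\frac1{1-q/N}.$$

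We measure an estimator $T$ by its truncated, standardized risk

$$R_K(T)=\mathrm E\min\{\|\Delta(T,\Sigma_1)\|^2/r,\;K\},\qquad K\ge1 .$$

**Theorem 4.** *Fix $\eta\in(0,1)$. Assume (1) with arbitrary parameters, and let $p$ and $q$ vary with $n$ subject to*

$$p+q/p\le(1-\eta)n.\tag{6}$$

*Write $\hat T=S_{\mathrm{Cov}}^*(P_n)$ and $\hat\Delta=\Delta(\hat T,\Sigma_1)$.*

*i. There are $C$ and $n_0$, depending only on $\eta$, such that for all $n\ge n_0$, all $K\ge1$ and every matrix affine equivariant $T$,*

$$R_K(\hat T)^{1/2}\le1+C\sqrt{K/n},\qquad R_K(T)^{1/2}\ge1-\frac1K-\frac Cn .$$

*ii. For any deterministic sequence $H\in\mathcal H$ with $\|H\|=1$, the variable $\sqrt{d/r}\,\langle H,\hat\Delta\rangle$ converges in distribution to $\mathcal N(0,1)$ as $n\to\infty$.*

*iii. $\|\hat\Delta\|_{\mathrm{op}}=O_P(\sqrt{p/(nq)})$.*

For $K=n^{1/3}$, both bounds in part (i) are $1+O(n^{-1/3})$. In this risk, no equivariant estimator, maximum likelihood included, is asymptotically better than the column extension. If $q=o(np)$, then $r$ is asymptotic to the benchmark $2d/(nq)$ for known $\Sigma_2$.

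The proof writes $\hat T$ as an average over a random subspace. Such averages were bounded by Klartag and Regev (2011) through hypercontractivity. We need exact constants, and obtain them from zonal polynomial expansions of the second moments.

## 4 | DISCUSSION

The efficiency (2) of the ordinary covariance extension can be raised to one by changing the parent alone. In the setting of Theorem 3, on the other hand, (2) is asymptotically the best that subexponentially many projections can give.

The lower bounds of Section 3.2 concern regular parents and uniform directions that are independent of the data. They do not cover signed weights or data-dependent directions, such as those obtained by first standardizing the columns. Theorem 4 concerns the exact integral, and we do not give a polynomial-time algorithm for evaluating it. Its optimality statement is restricted to equivariant estimators. Finally, we have treated robust parents only when the sample size tends to infinity first.

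## APPENDIX A. SPHERICAL AVERAGES AND WISHART MOMENTS

### A.1 | Spherical averages

Let $F$ be positively homogeneous of degree $-q$ on $\mathbb R^q\setminus\{0\}$, and nonnegative or integrable on the sphere. For invertible $B$,

$$\mathcal EF(Bu)=|\det B|^{-1}\mathcal EF(u).\tag{A1}$$

To see this, integrate $F(x)$ over $\{1\le\|B^{-1}x\|\le2\}$ in polar coordinates, before and after substituting $x=By$.

Two consequences are used below. First, with $\tau=u^\top\Sigma_2u$ and $v=\tau^{-1/2}\Sigma_2^{1/2}u$, every integrable function $F_0$ on the sphere satisfies

$$\mathcal E[(\mathrm{GM}/\tau)^{q/2}F_0(v)]=\mathcal EF_0(u).\tag{A2}$$

Second, $\mathcal E(u^\top Tu)^{-q/2}=\det(T)^{-1/2}$ for positive definite $T$. Markov's inequality then gives

$$\mathrm P(u^\top Tu\le s)\le s^{q/2}\det(T)^{-1/2}.\tag{A3}$$

We also use concentration of measure on the unit sphere of $\mathbb R^k$ and on $SO(k)$ (Meckes, 2019, Chapter 5). On either space, a $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2\exp(-c_0ks^2)$, for a universal $c_0>0$.

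### A.2 | Zonal polynomials

Let $(x)_k$ be the rising factorial. For a partition $\pi=(k_1\ge k_2\ge\cdots)$ of $k$, put $[x]_\pi=\prod_i(x-(i-1)/2)_{k_i}$, and let $C_\pi$ be the zonal polynomial. Unless stated otherwise, sums run over partitions with at most $p$ parts. We use the following facts from Muirhead (1982, Chapter 7). In them, $\Theta$ is symmetric with operator norm below one.

**Z1.** $\sum_\pi[x]_\pi C_\pi(\Theta)/k!=\det(I-\Theta)^{-x}$.

**Z2.** $C_\pi(I_p)=j_\pi[p/2]_\pi$, where $j_\pi>0$ does not depend on $p$.

**Z3.** For $m\times p$ matrices $Y,Y'$ with $m\ge p$, and a Haar orthogonal matrix $O$,

$$\mathrm E\exp\langle Y,OY'\rangle=\sum_\pi\frac{C_\pi(Y^\top YY'^\top Y'/4)}{[m/2]_\pi\,k!}.$$

**Z4.** If $U$ is Wishart with $2b>p-1$ degrees of freedom and scale $A^{-1}$, then $\mathrm EC_\pi(UT)=[b]_\pi C_\pi(2A^{-1}T)$ for symmetric $T$.

**Z5.** The series ${}_2F_1(x,y;c;\Theta)=\sum_\pi[x]_\pi[y]_\pi C_\pi(\Theta)/([c]_\pi k!)$ satisfies

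$${}_2F_1(c-a,c-a;c;\Theta)=\det(I-\Theta)^{2a-c}\,{}_2F_1(a,a;c;\Theta).$$

**Z6.** As a function of the eigenvalues $y_i$ of its argument, $C_\pi$ is an eigenfunction of $\sum_iy_i^2\partial_i^2+\sum_{i\ne j}y_i^2(y_i-y_j)^{-1}\partial_i$, with eigenvalue $\sum_ik_i(k_i-i)+k(p-1)$.

By Z1 and Z2, the following identity holds whenever $2y$ is a positive integer. Being polynomial in $y$, it holds for all real $x$ and $y$:

$$\sum_{\text{all partitions }\pi\text{ of }k}j_\pi[x]_\pi[y]_\pi=(2xy)_k.\tag{A4}$$

Since $C_\pi$ is symmetric in the eigenvalues, there is a number $\chi_\pi$ such that

$$C_\pi(e^{sH})/C_\pi(I)=1+\chi_\pi s^2/2+O(s^3)$$

for every unit $H\in\mathcal H$. In the coordinates $h_i=\log y_i$, the operator in Z6 is

$$\sum_i\partial_i^2+\frac{p-3}2\sum_i\partial_i+\frac12\sum_{i<j}\coth\Big(\frac{h_i-h_j}2\Big)(\partial_i-\partial_j).$$

Apply it to $C_\pi/C_\pi(I)$, which is homogeneous of degree $k$ in $y$, and let $h\to0$. The result is $k^2/p+(p-3)k/2+d\chi_\pi$. Hence

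$$d\chi_\pi=\Big(\sum_ik_i^2-\frac{k^2}p\Big)+\sum_ik_i\Big(\frac{p+1}2-i\Big).$$

The first term lies in $[0,k^2(1-1/p)]$ and the second in $[0,k(p-1)/2]$. Therefore

$$0\le\chi_\pi\le\frac kp\cdot\frac{p+2k}{p+2}.\tag{A5}$$

### A.3 | Moments for two projections

Put $c=m/2$ and suppose that $c-a>(p-1)/2$. For a standard normal $m\times p$ matrix $Y$, let

$$U=Y^\top Y,\qquad f(Y)=\frac{\det(U)^{-a}}{\mathrm E\det(U)^{-a}}.$$

After tilting by $f$, the matrix $U$ is Wishart with $m-2a$ degrees of freedom. Summing over partitions of $k$, define

$$D_k=\sum_\pi\frac{[a]_\pi^2C_\pi(I)}{[c]_\pi k!},\qquad \tilde D_k=\sum_\pi\chi_\pi\frac{[a]_\pi^2C_\pi(I)}{[c]_\pi k!}.$$

**Lemma A1.** *Let $Y'=\rho Y+\sqrt{1-\rho^2}\,Y''$, where $Y''$ is an independent copy of $Y$ and $t=\rho^2<1$. Put $U'=Y'^\top Y'$. For every unit $H\in\mathcal H$,*

$$\mathrm E[f(Y)f(Y')]=\sum_kD_kt^k,\tag{A6}$$

$$\mathrm E[f(Y)f(Y')\langle H,U\rangle\langle H,U'\rangle]=4(c-2a)\sum_kD_kt^{k+1}+4(1-t)^2\sum_k\tilde D_kt^k.\tag{A7}$$

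*Formula (A6) also holds for $p=1$.*

*Proof.* Take $A=I+xH$ and $B=I+yH$ with $x,y$ small, and define

$$\Psi(x,y)=\mathrm E\Big[f(Y)f(Y')\exp\Big\{-\frac{x\langle H,U\rangle+y\langle H,U'\rangle}{2(1-t)}\Big\}\Big].$$

Write this as an integral against the joint normal density, and rescale both matrices by $\sqrt{1-t}$. This produces the factor $(1-t)^{p(c-2a)}$ and the exponent

$$-\tfrac12\langle A,U\rangle-\tfrac12\langle B,U'\rangle+\rho\langle Y,Y'\rangle.$$

Average over rotations of $Y'$ using Z3, and apply Z4 twice with $b=c-a$. All terms are nonnegative, so termwise integration is allowed. We obtain

$$\Psi(x,y)=(1-t)^{p(c-2a)}\det(AB)^{a-c}\,{}_2F_1(c-a,c-a;c;tA^{-1}B^{-1}).$$

At $x=y=0$, Z5 gives (A6). This step does not involve $H$ and is also valid for $p=1$.

The right side is a smooth function of $\log A+\log B=(x+y)H+O(x^2)+O(y^2)$, which has no mixed term. Since $\operatorname{tr}H=0$, Z5 yields

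$$\partial_x\partial_y\Psi(0,0)=(1-t)^{p(c-2a)}\frac{\mathrm d^2}{\mathrm ds^2}\Big[\det(I-te^{sH})^{2a-c}\,{}_2F_1(a,a;c;te^{sH})\Big]_{s=0}.$$

Both factors have zero first derivative at $s=0$. The second derivative of $\log\det(I-te^{sH})$ there is $-t/(1-t)^2$. Multiplying by $4(1-t)^2$ gives (A7). ∎

In the next lemma and in the proof of Theorem 4, we assume (6). The constant $C$ and the constants in $O(\cdot)$ depend only on $\eta$. For large $n$,

$$c-a>(p-1)/2,\qquad \max\{a,p/2\}\le(1-\eta/2)c .$$

Write $\alpha=ap=q/2+1$ and $g=a/c=(q+2)/N$, so that $g\le1-\eta/2$.

**Lemma A2.** *Define $\delta_k$ by $D_k=\delta_k(\alpha)_k/k!$. For large $n$, there are numbers $\bar\delta_k$ such that*

$$g^k\le\delta_k\le\bar\delta_k,\qquad \tilde D_k\le\frac kp\Big(1+\frac ka\Big)\bar\delta_k\frac{(\alpha)_k}{k!},\qquad \sum_k(1+k)^3(\bar\delta_k-g^k)\le\frac Cn .$$

*Proof.* By Z1 and the Cauchy–Schwarz inequality, $\{(\alpha)_k/k!\}^2\le D_k\,(cp)_k/k!$. Thus $\delta_k\ge(\alpha)_k/(cp)_k\ge g^k$.

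For $p/2\le b<c$, the ratio $[b]_\pi/[c]_\pi$ is a product of positive factors $(b+x)/(c+x)$. There is one factor for each box $(i,j)$ of $\pi$, with $x=j-1-(i-1)/2$, and the factors increase with $x$. If the boxes are numbered row by row from zero, box number $l$ has $x\le l$. Hence

$$0<[b]_\pi/[c]_\pi\le(b)_k/(c)_k.\tag{A8}$$

*Case $a\ge p/2$.* Take $\bar\delta_k=(a)_k/(c)_k$. Then $\delta_k\le\bar\delta_k$ by (A8) and Z1. Differentiating Z1 twice along $\Theta=te^{sH}$ gives

$$\sum_\pi\chi_\pi[a]_\pi C_\pi(I)\frac{t^k}{k!}=at(1-t)^{-\alpha-2}=\sum_k\frac kp\,\frac{\alpha+k}{\alpha+1}\,\frac{(\alpha)_k}{k!}\,t^k.$$

Since $\chi_\pi\ge0$ and $\alpha\ge a$, the bound on $\tilde D_k$ follows from (A8).

*Case $a<p/2$.* Take

$$\bar\delta_k=\frac{(p/2)_k}{(c)_k}\cdot\frac{(2a^2)_k}{(\alpha)_k}.$$

Then $\delta_k\le\bar\delta_k$ by Z2, (A8) with $b=p/2$, and (A4) with $x=y=a$. The bound on $\tilde D_k$ follows from (A5).

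In both cases $\bar\delta_k=\prod_{j<k}g_j$, where $g_j=\bar\delta_{j+1}/\bar\delta_j$ satisfies

$$g_0=g,\qquad g\le g_j\le1-\frac{\eta c}{2(c+j)}.$$

Moreover, $g_j-g\le j/c$ in the first case and $g_j-g\le j/c+j/(2ac)$ in the second. Thus $g(g_j-g)\le2j/c$ in both. Telescoping the product gives

$$\bar\delta_k-g^k\le\frac{k^2}c\prod_{j=2}^{k-1}\Big(1-\frac{\eta c}{2(c+j)}\Big).$$

Once $c\ge16/\eta$, the $j$th factor is at most $1-8/(16/\eta+j)$. The product is then at most $C(1+k)^{-8}$, and summation proves the last claim. ∎

## APPENDIX B. PROOFS

*Proof of Theorem 1.* For $x\ne0$, let $F(x)=S_V(P_{n,x})$. This function is homogeneous of degree $2-2ap=-q$. Affine equivariance of $V$ gives

$$S_V(P'_{n,u})=|\det A|^{-2a}AF(Bu)A^\top,$$

and (A1) proves the formula.

For existence, we may now assume identity covariance factors. For every unit $u$, the matrix $\mathrm{Cov}(P_{n,u})$ is a fixed multiple of a standard Wishart matrix $U$ with $n-1$ degrees of freedom. We have $\mathrm E[\det(U)^{-a}\operatorname{tr}U]<\infty$ when $n-1-2a>p-1$. Tonelli's theorem completes the proof. ∎

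*Proof of Theorem 2. Proof of part (i).* We have $X_iu_j=Mu_j+(\tau_j\Sigma_1)^{1/2}Z_iv_j$. By R1, the weights in (4) converge to the $w_j$. With $\psi_j=\psi_{Mu_j,\tau_j\Sigma_1}$, R2 and the central limit theorem give a normal limit with

$$\sigma_J^2=\mathrm E\Big\|\sum_jw_j\psi_j(Z_1v_j)\Big\|^2.$$

For unit vectors $v,v'$,

$$\mathrm E[\psi_0(Z_1v')\mid Z_1v]=(v^\top v')^2\psi_0(Z_1v).$$

By R3, $(\psi_j-\psi_0)(Z_1v_j)$ is therefore orthogonal to every $\psi_0(Z_1v_l)$. Since $\mathrm E\|\psi_0(z)\|^2=2d$,

$$\sigma_J^2\ge2d\sum_{j,l}w_jw_l(v_j^\top v_l)^2=2d\|W\|^2,$$

with equality if all $\psi_j=\psi_0$. Finally, $\operatorname{tr}W=1$ gives

$$q\|W\|^2=1+q\|W-I_q/q\|^2.\tag{B1}$$

*Proof of part (ii).* Expand the centered, even function $\psi$ in Hermite polynomials. By R3, its quadratic part is $\psi_0$. For $\rho=v^\top v'$, Mehler's formula gives

$$\varphi(\rho):=\mathrm E\langle\psi(Z_1v),\psi(Z_1v')\rangle=\sum_{k\ge1}\omega_k\rho^{2k},$$

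with $\omega_k\ge0$ and $\omega_1=2d$. For independent uniform directions, $\rho^2$ and $\rho^4$ have means $1/q$ and $3/\{q(q+2)\}$. Hence

$$\mathcal E\varphi(\rho)\le\frac{2d}q+\frac{3\{\varphi(1)-2d\}}{q(q+2)}.\tag{B2}$$

The parent $S_V$ has $w_j\propto\tau_j^{-q/2}$. By (A2) and the law of large numbers in a Hilbert space, $\sigma_J^2\to\mathcal E\varphi(\rho)$ almost surely. This proves the claim.

*Proof of part (iii).* Now $w_j\propto\tau_j^{-q/2-\theta}$, where $\theta=p(s-a)\ne0$. Note that $1/\tau_j=v_j^\top\Sigma_2^{-1}v_j$. By (A2),

$$W\to\frac{\mathcal E[\xi^\theta uu^\top]}{\mathcal E\xi^\theta},\qquad \xi=u^\top\Sigma_2^{-1}u.$$

If this limit were $I_q/q$, taking its inner product with $\Sigma_2^{-1}$ would show that $\xi$ and $\xi^\theta$ are uncorrelated. That is impossible, because $\xi$ is not constant and $\xi^\theta$ is strictly monotone in $\xi$. Apply (5) and (B1). ∎

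*Proof of Theorem 3.* The quantities $v_j$, $J_0$ and $\mathrm{eff}_0$ do not depend on the scale of $\Sigma_2$. We may thus assume that its eigenvalues lie in $[1,\kappa]$. The arguments for parts (i) and (ii) hold simultaneously for all probability weights $w_j$.

*Proof of part (i).* By concentration on the sphere and a union bound,

$$\max_{j\le J}|u_j^\top\Sigma_2^ku_j-\operatorname{tr}(\Sigma_2^k)/q|=o_P(1),\qquad k=1,2.$$

Consequently,

$$\|W\|\,\|\Sigma_2\|\ge\langle W,\Sigma_2\rangle\ge\min_j\frac{u_j^\top\Sigma_2^2u_j}{u_j^\top\Sigma_2u_j}=\frac{\|\Sigma_2\|^2}{\operatorname{tr}\Sigma_2}\{1+o_P(1)\}.$$

The claim follows from (5).

*Proof of part (ii).* By (A3),

$$\mathrm P\Big(\min_j\tau_j\le e^\varepsilon\,\mathrm{HM}\Big)\le\frac{Je^{\varepsilon q/2}}{J_0}\le e^{-\varepsilon q/2}.$$

Outside this event,

$$\langle I_q/q-W,\Sigma_2^{-1}\rangle=\frac1{\mathrm{HM}}-\sum_j\frac{w_j}{\tau_j}\ge\frac{1-e^{-\varepsilon}}{\mathrm{HM}}.$$

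Since $\mathrm{HM}\le\kappa$ and $\|\Sigma_2^{-1}\|\le\sqrt q$, we get $q\|W-I_q/q\|^2\ge(1-e^{-\varepsilon})^2/\kappa^2$. Apply (5) and (B1).

*Proof of part (iii).* Let $\ell_j=(\mathrm{GM}/\tau_j)^{q/2}$, so that $w_j\propto\ell_j$ and $\mathcal E\ell_j=1$. Call $j$ *good* if $\tau_j\ge e^{-\varepsilon}\mathrm{HM}$. For good $j$ we have $\ell_j\le Je^{-\varepsilon q/2}$. Define

$$L=\frac1J\sum_{j\text{ good}}\ell_j,\qquad L'=\frac1J\sum_{j\text{ not good}}\ell_j,\qquad s^2=\frac1{J^2}\sum_{j,l\text{ good}}\ell_j\ell_l\,\varphi(v_j^\top v_l).$$

The triangle inequality in $L^2$ gives

$$\sigma_J\le\frac{s+L'\varphi(1)^{1/2}}{L}.$$

By (A2), $\mathcal EL'=\mathrm P(u^\top\Sigma_2^{-1}u>e^\varepsilon/\mathrm{HM})$, which is exponentially small in $q$ by concentration. Also, $\mathcal EL=1-\mathcal EL'$ and $\operatorname{Var}L\le e^{-\varepsilon q/2}$. Thus $L\to1$ and $\sqrt q\,L'\to0$ in probability.

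Separate the diagonal terms of $s^2$, and use $\varphi\ge0$, (A2) and (B2). This gives

$$\mathcal Es^2\le\varphi(1)e^{-\varepsilon q/2}+\mathcal E\varphi(\rho)\le\frac{2d}q\{1+o(1)\}.$$

On the other hand, (5) applied to the good directions gives $qs^2/(2d)\ge L^2$. The difference $qs^2/(2d)-L^2$ is therefore nonnegative with mean $o(1)$, and so it vanishes in probability. It follows that $q\sigma_J^2/(2d)\le1+o_P(1)$. Together with (5), this proves the claim. ∎

*Proof of Example 4.* Put $k=\lceil10\log(J/\delta)\rceil$. We may assume $k\le q$, as the bound is trivial otherwise. Let $\Pi_k$ project onto the first $k$ eigenvectors of $\Sigma_2$, and set

$$T=I_q+k^2\Sigma_2^{1/2}(\Pi_k-I_q/4)\Sigma_2^{1/2}.$$

Its eigenvalues are at least $7/4$ for $i\le k$. For $i>k$, they equal $1-k^2/(4i^2)\ge\exp\{-k^2/(3i^2)\}$. Hence

$$\log\det T\ge k\{\log(7/4)-1/3\}\ge k/5.$$

The event $v_j^\top\Pi_kv_j\le1/4$ is the event $u_j^\top Tu_j\le1$. By (A3), it has probability at most $e^{-k/10}\le\delta/J$. With probability at least $1-\delta$, all probability weights therefore give $\langle W,\Pi_k\rangle\ge1/4$, and hence $\|W\|^2\ge1/(16k)$. Apply (5). ∎

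*Proof of Theorem 4.* We first approximate $\hat\Delta$ by a linear function of a random projection matrix, and then prove the three parts.

*Step 1: reduction to a random subspace.* By equivariance, take $M=0$ and identity covariance factors. After a Helmert transformation, the centered sample is represented by $m$ independent standard normal matrices $Z_i$.

Identify $\mathbb R^{m\times p}$ with $\mathbb R^N$. The matrix with rows $(Z_iu)^\top$ is then $Gu$, where $G$ is a standard normal $N\times q$ matrix. Write $G=Q\Omega^{1/2}$ with $\Omega=G^\top G$. The frame $Q$ is uniform and independent of $\Omega$. Put $\Pi=QQ^\top$.

For a function $F$ on the unit sphere of $\mathbb R^N$, let $\mathcal RF=\mathcal EF(Qu)$. Let $\tilde f$ be the restriction of $f$ to that sphere, rescaled to have mean one, and let $A(y)=p\,y^\top y-I_p$. By (A1),

$$\hat\Delta=B/B_0,\qquad B=\mathcal R(\tilde fA),\qquad B_0=\mathcal R\tilde f.$$

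For independent uniform $u,u'$, the variable $t=(u^\top u')^2$ has moments $\mu_k=(1/2)_k/(q/2)_k$. With $\beta_k=(1/2)_k/k!\le1$, we have

$$\frac{(\alpha)_k}{k!}\mu_k=\beta_k\Big(1+\frac{2k}q\Big),\qquad q\,\frac{(\alpha)_k}{k!}\mu_{k+1}=\beta_k(2k+1),\qquad \sum_k\beta_kg^k=(1-g)^{-1/2}.\tag{B3}$$

*Step 2: the denominator.* By (A6), (B3), Lemma A2 and $g/q\le2/N$,

$$\mathrm E\{\mathcal Ef(Gu)\}^2=\sum_k\beta_k\delta_k\Big(1+\frac{2k}q\Big)\le(1-g)^{-1/2}+\frac Cn .$$

Apply (A1) to $x\mapsto f(Qx)\,x^\top\Omega^{-1}x$. This gives

$$\mathcal Ef(Gu)=\frac{\det(\Omega)^{-1/2}}{\mathrm E\|Y\|^{-2\alpha}}\;\mathcal E[\tilde f(Qu)\,u^\top\Omega^{-1}u].$$

The law of $\Omega$ is orthogonally invariant. Given $Q$ and the eigenvalues of $\Omega$, the conditional mean of the last display is thus $\xi B_0$, where

$$\xi=\frac{\det(\Omega)^{-1/2}\operatorname{tr}(\Omega^{-1})}{q\,\mathrm E\|Y\|^{-2\alpha}}=\frac{\mathcal E\|Gu\|^{-2\alpha}}{\mathrm E\|Y\|^{-2\alpha}}.$$

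Jensen's inequality gives $\mathrm E\xi^2\,\mathrm EB_0^2\le\mathrm E\{\mathcal Ef(Gu)\}^2$. Formula (A6), with $(m,p,a)$ replaced by $(N,1,\alpha)$, gives

$$\mathrm E\xi^2=\sum_k\frac{(\alpha)_k^2}{(cp)_k\,k!}\mu_k\ge\sum_k\beta_kg^k=(1-g)^{-1/2}.$$

Since $\mathrm EB_0=1$, we conclude that

$$\mathrm E(B_0-1)^2\le C/n.\tag{B4}$$

*Step 3: the numerator.* Let $U(u)$ be the $p\times p$ Gram matrix of $Gu\in\mathbb R^{m\times p}$, and put $\zeta=\det(\Omega)^{-1/2}/\mathrm E\det(\Omega)^{-1/2}$. By (A1),

$$\mathcal E[f(Gu)U(u)]=(m-2a)\,\zeta\,(B+B_0I_p),$$

where the constant is found by taking the expected trace.

The determinant of $\Omega$ is a product of independent $\chi^2$ variables with $N-q+1,\dots,N$ degrees of freedom. Their moment ratios telescope to

$$\mathrm E\zeta^2=\frac{\Gamma(N/2)\,\Gamma((N-q-1)/2)}{\Gamma((N-1)/2)\,\Gamma((N-q)/2)}=(1-g)^{-1/2}\{1+O(1/n)\}.$$

Fix a unit $H\in\mathcal H$. We have $|\langle H,U\rangle|\le\operatorname{tr}U$, and $\zeta B_0$ is square integrable. Fubini's theorem therefore allows us to integrate (A7) over two directions. Using $(1-t)^2\le1$, Lemma A2 and (B3),

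$$q(m-2a)^2\,\mathrm E\zeta^2\;\mathrm E\langle H,B\rangle^2\le4c(1-2g)\sum_k(2k+1)\beta_k\delta_k+4\sum_kk\Big(1+\frac ka\Big)\frac{q+2k}p\beta_k\bar\delta_k .$$

The first sum is $(1-g)^{-3/2}+O(1/n)$. This estimate is two-sided, so the sign of $1-2g$ does not matter. Since $(1+k/a)(q+2k)/p\le2a+4k^2$, the second sum is at most $ag(1-g)^{-3/2}+C$. As $a=cg$, the right side is at most

$$4c(1-2g+g^2)(1-g)^{-3/2}+C=4c(1-g)^{1/2}+C.$$

With $m-2a=2c(1-g)$, this yields

$$\mathrm E\langle H,B\rangle^2\le\frac{1+O(1/n)}{cq(1-g)}=\frac rd\{1+O(1/n)\}.\tag{B5}$$

*Step 4: the linear term.* Let $\tilde H$ be the map $y\mapsto yH$ on $\mathbb R^N$. It is symmetric and traceless, with $\|\tilde H\|^2=m$ and $\|\tilde H\|_{\mathrm{op}}\le1$. We have

$$\langle H,\mathcal RA\rangle=\frac pq\operatorname{tr}(\Pi\tilde H).$$

For $y=Qu$, viewed as a vector in $\mathbb R^N$,

$$\mathrm E[\Pi\mid y]=yy^\top+\frac{q-1}{N-1}(I_N-yy^\top).$$

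Hence, for any integrable scalar function $F$,

$$\mathrm E[\mathcal RF\cdot\langle H,\mathcal RA\rangle]=\frac{N-q}{q(N-1)}\,\mathrm E[F(y)\langle H,A(y)\rangle].\tag{B6}$$

For a standard Wishart matrix $U$ with $\nu$ degrees of freedom, $U/\operatorname{tr}U$ is independent of $\operatorname{tr}U\sim\chi^2_{\nu p}$, and $\mathrm E\langle H,U\rangle^2=2\nu$. Taking $\nu=m$ and $\nu=m-2a$ gives

$$\mathrm E\langle H,A(y)\rangle^2=\frac{2p}{N+2},\qquad \mathrm E[\tilde f(y)\langle H,A(y)\rangle^2]=\frac{2p}{N-q}.$$

Define $\Lambda=\frac{N+2}{N-q}\mathcal RA$. By (B6),

$$\mathrm E[\langle H,B\rangle\langle H,\Lambda\rangle]=\mathrm E\langle H,\Lambda\rangle^2=\frac rd\cdot\frac{N+2}{N-1}.\tag{B7}$$

Combining (B5) and (B7), we obtain, for every unit $H\in\mathcal H$,

$$\mathrm E\langle H,B-\Lambda\rangle^2\le\frac{Cr}{dn}.\tag{B8}$$

*Proof of part (i).* Put $b=\sqrt{Kr}$ and $x=\min\{\|B\|/B_0,b\}$. Then

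$$x=xB_0+x(1-B_0)\le\|B\|+b\,|B_0-1|.$$

The upper bound follows from Minkowski's inequality, (B4), and (B5) summed over an orthonormal basis of $\mathcal H$.

The lower bound is a Cramér–Rao argument. For an equivariant $T$, the error $\Delta=\Delta(T,I_p)$ is a function of $\Pi$. If every $Z_i$ is replaced by $e^{sH}Z_i$, the range of $G$ has density $\det(Q^\top e^{-2s\tilde H}Q)^{-N/2}$ with respect to the uniform law (Chikuse, 1990). The score at $s=0$ is $\dot\ell_H=N\operatorname{tr}(\Pi\tilde H)$. By (B7), for unit $H$,

$$\mathrm E\dot\ell_H^2=\frac{2m^2pq(N-q)}{(N-1)(N+2)}\le\frac{4d}r .$$

By equivariance, the same replacement turns $I+\Delta$ into the trace-$p$ multiple of $e^{sH}(I+\Delta)e^{sH}$. The derivative at $s=0$ is

$$\dot\Delta_H=2H+H\Delta+\Delta H-\frac2p\langle H,\Delta\rangle(I+\Delta).$$

Let $\Phi(\Delta)=\Delta\min\{1,b/\|\Delta\|\}$. By continuity in $K$, we may assume that $\mathrm P(\|\Delta\|=b)=0$. The error $\Delta$ is bounded and $\Phi$ is Lipschitz, so we may differentiate under the expectation. This gives

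$$\sum_H\mathrm E[\dot\ell_H\langle H,\Phi(\Delta)\rangle]=\mathrm E\sum_H\langle H,\Phi'(\Delta)\dot\Delta_H\rangle,$$

where the sums run over an orthonormal basis of $\mathcal H$. By the Cauchy–Schwarz inequality, the left side is at most $2d\,R_K(T)^{1/2}$.

The matrix $\sum_HH^2$ is a multiple of the identity. On $\{\|\Delta\|<b\}$, the sum on the right therefore equals $2d-2\|\Delta\|^2/p$. On $\{\|\Delta\|>b\}$, it equals

$$\frac b{\|\Delta\|}\Big(2d-2-\frac{2\operatorname{tr}\Delta^3}{\|\Delta\|^2}\Big).$$

This is nonnegative, because the eigenvalues of $\Delta$ are at most $p-1$ and $d\ge p$. Using $\mathrm P(\|\Delta\|>b)\le R_K(T)/K$, we get

$$R_K(T)^{1/2}\ge1-\Big(\frac1K+\frac r{pd}\Big)R_K(T).$$

Here $r/(pd)=2/\{q(N-q)\}\le C/n$. This proves the bound if $R_K(T)\le1$, and it is trivial otherwise.

*Proof of part (ii).* By (B4), (B7) and (B8), it suffices to show that $\operatorname{tr}(\Pi\tilde H)$ is asymptotically normal after standardization.

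We use the main theorem of Meckes (2009). Let $F$ be a nonconstant eigenfunction of the Laplacian on a compact connected Riemannian manifold without boundary, evaluated at a uniform point. Then the total variation distance between the standardized $F$ and $\mathcal N(0,1)$ is at most

$$\frac{2\,\mathrm E\big|\|\nabla F\|^2-\mathrm E\|\nabla F\|^2\big|}{\mathrm E\|\nabla F\|^2}.$$

Write $\Pi=O\Pi_0O^\top$ with $\Pi_0$ fixed and $O$ uniform on $SO(N)$, and take $F(O)=\operatorname{tr}(\Pi\tilde H)$. This is an eigenfunction, being a matrix coefficient of the irreducible representation on traceless symmetric matrices. Its gradient has norm $\|\Pi\tilde H-\tilde H\Pi\|$, which is $4$-Lipschitz in $O$. Hence $\operatorname{Var}\|\nabla F\|\le C/N$. With $o_1,o_2$ two columns of $O$,

$$\mathrm E\|\nabla F\|^2=2q(N-q)\,\mathrm E(o_1^\top\tilde Ho_2)^2=\frac{2q(N-q)m}{(N-1)(N+2)}\ge\frac q{Cp}.$$

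By the Cauchy–Schwarz inequality, the total variation distance is at most a constant times

$$\Big(\frac{\operatorname{Var}\|\nabla F\|}{\mathrm E\|\nabla F\|^2}\Big)^{1/2}=O\big((mq)^{-1/2}\big),$$

which tends to zero.

*Proof of part (iii).* For a unit $x\in\mathbb R^p$, let $P_x$ be the orthogonal projection $y\mapsto yxx^\top$ of $\mathbb R^N$. Then

$$x^\top(\mathcal RA)x=\frac pq\|P_xO\Pi_0\|^2-1.$$

The function $\|P_xO\Pi_0\|$ is $1$-Lipschitz in $O$ and has mean square $q/p$. Take a $1/4$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points. Concentration and a union bound show that, uniformly over the net,

$$\|P_xO\Pi_0\|=\sqrt{q/p}+O_P\big(\sqrt{p/N}\big).$$

The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Since $p\le mq$, it follows that $\|\Lambda\|_{\mathrm{op}}=O_P(\sqrt{p/(nq)})$. By (B8) and $p\le n$,

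$$\mathrm E\|B-\Lambda\|^2\le Cr/n=O\{p/(nq)\}.$$

Finally, $B_0\to1$ in probability by (B4), which proves the claim. ∎
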